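\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EB}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\an}[1]{\left\langle#1\right\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sN}{\mathsf N}
\newcommand{\sd}{\mathsf d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
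\renewcommand{\ge}{\geqslant}
\renewcommand{\paragraph}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}

\title{On overlap concentration in random field Ising models at the spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the overlap of two replicas has sub-Gaussian tails at scale $n^{-1/2}$, with an absolute constant, for every Ising model on $n$ spins whose interaction matrix has spectral width at most $1$. The bound is annealed over independent external fields with arbitrary laws. It covers critical models, whose magnetization can fluctuate at scale $n^{-1/4}$. For spectral width at most $1+\eps$, $0\le\eps\le1$, we show that the largest possible variance of the overlap is of order $n^{-1}+\eps^2$. The proof uses a stochastic localization with one clock per site, to show that the Hubbard--Stratonovich field concentrates according to its mean curvature. A one-site comparison of free energies then transfers the thermal estimate to the disorder.
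\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The random field Ising model with a symmetric interaction matrix $J\in\R^{n\times n}$ has Hamiltonian
\[
H(\sigma):=\frac12\sigma^\top J\sigma+\sum_{i=1}^nh_i\sigma_i,\qquad\sigma\in\{-1,+1\}^n,
\]
where $h_1,\dots,h_n$ are independent real random variables. Given the field, draw $\sigma$ and $\tau$ independently from the Gibbs measure $\mu_{J,h}\propto e^{H}$. Their overlap is
\[
R_{\sigma,\tau}:=\frac1n\sum_{i=1}^n\sigma_i\tau_i .
\]
The choice $J=\beta^2\mathbf 1\mathbf 1^\top/n$ gives the Curie--Weiss random field (CWRF) model. For $\beta<1$ and a family of Gaussian fields, Li, Sandhu and Shi \cite{LSS} proved that its overlap satisfies $\E\langle e^{\lambda n(R_{\sigma,\tau}-q^*)^2}\rangle\le2$ for an explicit center $q^*$ and some $\lambda>0$. The constant $\lambda$ produced by their proof tends to zero as $\beta\uparrow1$. We ask whether this is forced:
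\begin{center}
\emph{Does overlap concentration deteriorate at the critical point?}
\end{center}
It does not, and the reason has nothing to do with the rank of $J$ or the law of the field. A single constant $\lambda$ works for all independent fields and all $J$ whose spectrum fits in an interval of length $1$ (Theorem~\ref{thm:main}).

\subsection{Motivation}
The question is suggested by one example, and it is natural to pose it for a whole class of models.

\paragraph{The critical Curie--Weiss model}
At $\beta=1$ and $h=0$, the magnetization multiplied by $n^{1/4}$ converges in law to the density proportional to $e^{-x^4/12}$ \cite{EN}. The overlap is approximately the product of two independent magnetizations, plus noise of size $n^{-1/2}$. This product also has size $n^{-1/2}$, and a product of two variables with quartic tails has Gaussian tails. So both the scale and the tail of high-temperature overlap concentration survive, with nothing to spare. One would like to know if this persists when many directions are critical at once, or when a field gives the overlap a component that is linear in the critical fluctuations.

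\paragraph{The spectral threshold}
Write $w(J):=\lambda_{\max}(J)-\lambda_{\min}(J)$ for the spectral width. For a general interaction, the condition $w(J)<1$ plays the role of $\beta<1$. It implies functional inequalities uniformly in the field \cite{BB,EKZ,AJKPV}, with constants of order $(1-w(J))^{-1}$. These inequalities apply to the magnetization, so their constants cannot stay bounded as $w(J)\uparrow1$. A uniform bound has to use something particular to the overlap.

\subsection{Main result}
We write $\an\cdot$ for the Gibbs average over the two replicas and $\E$ for the average over the field.

\begin{theorem}[Overlap concentration at and near the spectral threshold]\label{thm:main}
There are absolute constants $K,\lambda>0$ with the following property. Let $n\ge1$, let $J\in\R^{n\times n}$ be symmetric, and put $\eps:=\max\{w(J)-1,0\}$. Let $h_1,\dots,h_n$ be independent real random variables. Then for every $c\in\R^n$,
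\begin{equation}\label{eq:main}
\ln\E\an{\exp\Big\{\sum_{i=1}^nc_i\big(\sigma_i\tau_i-\E\an{\sigma_i\tau_i}\big)\Big\}}\le K\big(|c|^2+n\eps^2\big),
\end{equation}
and
\begin{equation}\label{eq:square}
\E\an{\exp\Big\{\frac{\lambda n}{1+n\eps^2}\big(R_{\sigma,\tau}-\E\an{R_{\sigma,\tau}}\big)^2\Big\}}\le2 .
\end{equation}
\end{theorem}

The couplings may have either sign. The fields need not be identically distributed, need not have any moments, and may be deterministic. The theorem is informative only for small $\eps$, and the next statement shows that its dependence on $n$ and $\eps$ cannot be improved.

\begin{corollary}[Worst-case variance and the bubble diagram]\label{cor:variance}
There is an absolute constant $K$ such that the following hold for all $n\ge1$ and $0\le\eps\le1$.
\begin{enumerate}
\item The supremum of $\E\langle(R_{\sigma,\tau}-\E\an{R_{\sigma,\tau}})^2\rangle$, over all $J$ with $w(J)\le1+\eps$ and all independent fields, lies between $K^{-1}(n^{-1}+\eps^2)$ and $K(n^{-1}+\eps^2)$.
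\item If $w(J)\le1+\eps$ and $h\in\R^n$, then the mean $m$ and covariance matrix $\Sigma$ of $\mu_{J,h}$ satisfy
\[
\sum_{i,j}\Sigma_{ij}^2+2\,m^\top\Sigma m\le K(n+n^2\eps^2).
\]
\end{enumerate}
\end{corollary}

Thus a bound on the spectral width forces overlap fluctuations of order $n^{-1/2}$ exactly when that bound is $1+O(n^{-1/2})$ or smaller. For the CWRF model we can also identify the center, again with absolute constants.

\begin{corollary}[A uniform bound for the CWRF model]\label{cor:cwrf}
There is an absolute constant $\lambda>0$ with the following property. Let $0<\beta\le1$, let $J=\beta^2\mathbf 1\mathbf 1^\top/n$, and let the $h_i$ be i.i.d. Let $m^*$ be the unique solution of $m^*=\E\tanh(\beta^2m^*+h_1)$, and let $q^*:=\E\tanh^2(\beta^2m^*+h_1)$. Then
\[
\E\an{e^{\lambda n(R_{\sigma,\tau}-q^*)^2}}\le2\qquad\text{for all }n\ge1 .
\]
\end{corollary}

The field law $\mathcal N(t,\beta^2q^*+t)$ gives \cite[Theorem 1.1]{LSS}, now with $\lambda$ independent of $\beta$ and $t$, and with $\beta=1$ allowed.

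\subsection{Notation}
The letter $K$ denotes a positive absolute constant that may change at each occurrence, while $K_0,K_1,K_2$ are fixed absolute constants. The Euclidean norm is $|\cdot|$. We set
\[
T(s):=\tanh s,\qquad W(s):=\frac{s^2}2-\ln\cosh s,\qquad\omega(s):=\min\{s^2,s^4\},
\]
so that $W'(s)=s-T(s)$ and $W''=T^2$. Considering $|s|\le1$ and $|s|>1$ separately shows that
\begin{equation}\label{eq:swap}
as^2\le a's^2+(a-a')^2+\omega(s)\qquad\text{for }a,a'\in[0,1],\ s\in\R .
\end{equation}

For a probability measure $\pi$ we write $\pi(F):=\int F\,d\pi$ and
\[
\Psi_\pi(F):=\ln\pi\big(e^{F-\pi(F)}\big).
\]
By Cauchy--Schwarz, $\Psi_\pi(F+G)\le\frac12\Psi_\pi(2F)+\frac12\Psi_\pi(2G)$, so the two terms of a sum can be estimated separately. Relative entropy satisfies
\begin{equation}\label{eq:entropy}
\nu(F)-\pi(F)\le\KL(\nu\|\pi)+\Psi_\pi(F).
\end{equation}
Taking $F=\sum_ic_iF_i$ and optimizing over $c$ gives the implication
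\begin{equation}\label{eq:dual}
\Psi_\pi\Big(\sum_ic_iF_i\Big)\le L|c|^2\ \text{ for all }c
\quad\Longrightarrow\quad
\sum_i\big(\nu(F_i)-\pi(F_i)\big)^2\le4L\KL(\nu\|\pi).
\end{equation}

\subsection{Related work}
We first compare with known concentration results, and then list the sources of our tools.

\paragraph{Overlap concentration}
The exponential-square form of \eqref{eq:square} comes from Talagrand's treatment of the high-temperature Sherrington--Kirkpatrick model \cite[Theorem 1.4.1]{TalBook}. Its CWRF version in \cite{LSS} is proved by a three-dimensional Laplace method around a nondegenerate maximum. For ferromagnets, correlation inequalities give self-averaging of the overlap at every temperature, outside exceptional parameters or after a perturbation \cite{Cha,BCM}. Those results do not give Gaussian tails at scale $n^{-1/2}$. Lee, Deb and Mukherjee \cite{LDM} study linear statistics for general interactions and random fields, assuming that a norm of the interaction is bounded away from $1$.

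\paragraph{Below and at the spectral threshold}
Bauerschmidt and Bodineau \cite{BB} observed that the Hubbard--Stratonovich field is strongly log-concave when $w(J)<1$. In that range, the modified log-Sobolev inequality of \cite{AJKPV} makes $\sqrt nR_{\sigma,\tau}$ sub-Gaussian for a fixed field, with variance proxy $O((1-w(J))^{-1})$. At $w(J)=1$, Chen, Chen, Yin and Zhang \cite{CCYZ} prove mixing in $\widetilde O(n^{3/2})$ steps, using an $O(\sqrt n)$ spectral independence bound for rank-one interactions. For ferromagnets at distance $\eps$ above the tree uniqueness threshold, Pei \cite{Pei} bounds the row sums of the influence matrix by $O(\sqrt n+n\eps)$.

A bound of order $\sqrt n$ on the operator norm of $\Sigma$ gives only $O(n^{-1/2})$ for the thermal variance of the overlap. Corollary~\ref{cor:variance} shows that at the spectral threshold even the Frobenius norm is $O(\sqrt n)$, and the variance is $O(n^{-1})$. We are not aware of an earlier proof of this, even for $h=0$.

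\paragraph{Techniques}
Lemma~\ref{lem:midpoint} is an instance of Maurey's use of the Pr\'ekopa--Leindler inequality \cite{Mau,BoL}. Stochastic localization, including the use of an adaptive rate, is due to Eldan \cite{Eld}, and our variance estimate along the process follows a standard scheme \cite{CE}. What we add is a choice of rates that compares the covariance with the mean curvature. We do not use the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}. In \S\ref{sec:disorder} we use the entropy method \cite{BLM}, and the identity behind Bennett's acceptance ratio method \cite{Ben}.

\subsection{Proof overview}
Suppose first that $0\prec J\prec I$. The spins are conditionally independent with means $T(x_i)$, where $x\in\R^n$ is a log-concave random vector. The Hessian of its potential is at least $\diag(T(x_i)^2)$, which degenerates wherever a coordinate vanishes.

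\paragraph{Observables that are flat where the curvature vanishes}
The self-overlap $\sum_iT(x_i)^2$ concentrates by convexity alone, because the derivative of $T^2$ is at most twice the square root of the curvature (\S\ref{sec:hs}). This argument fails for the overlap $\sum_iT(x_i)T(y_i)$ of two independent copies. Its derivative in $x_i$ has size $|T(y_i)|$, which is unrelated to the curvature at $x_i$.

\paragraph{Replacing the curvature by its mean}
Let $a_i$ be the mean of $T(x_i)^2$. The main step, in \S\ref{sec:mass}, is the inequality
\[
\Cov(x)\preceq K\diag(1/a_i),
\]
together with its sub-Gaussian version. Given $y$, the variance proxy of the overlap is then of order $\sum_i(1+T(y_i)^2/a_i)$. The mean of this quantity is $2n$, however small the $a_i$ are, because the two replicas have the same law. This cancellation is the reason the overlap does not feel the critical point (\S\ref{sec:quenched}).

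\paragraph{From thermal fluctuations to the disorder}
In \S\ref{sec:disorder} we study the free energy gained by coupling the replicas. We bound its change, when $h_i$ is resampled, by the effect of the coupling on the marginal at site $i$. The thermal estimate shows that these effects are square-summable for every realization of the field, which is why no assumption on its law is needed.

\paragraph{Crossing the threshold}
The energy is also sub-Gaussian at scale $\sqrt n$ when $w(J)\le1$. Multiplying $J$ by $1+\eps$ is therefore a change of measure that costs $O(n\eps^2)$ in the exponent (\S\ref{sec:window}).

\section{The Hubbard--Stratonovich field and its degenerate convexity}\label{sec:hs}

In this section we pass to a continuous field and record what follows directly from convexity. For $0\prec J\prec I$ and $h\in\R^n$, define a probability measure on $\R^n$ by
\begin{equation}\label{eq:P}
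P_h(d\phi)\propto e^{-\phi^\top J^{-1}\phi/2}\prod_{i=1}^n\cosh(\phi_i+h_i)\,d\phi .
\end{equation}
Draw $\phi\sim P_h$, put $x:=\phi+h$, and then draw independent spins $\sigma_i$ with means $T(x_i)$. Integrating out $\phi$ shows that $\sigma\sim\mu_{J,h}$.

\begin{definition}[The class $\cM$]
Let $\cM$ be the set of probability measures $\pi=e^{-V}dx$ on $\R^n$ with
\[
V(x)=\frac12x^\top Ax-\ell\cdot x+\sum_{i=1}^nW(x_i)+\text{const},\qquad A\succ0,\quad\ell\in\R^n .
\]
The \emph{mean curvatures} of $\pi$ are the numbers $a_i:=\pi(T(x_i)^2)\in(0,1)$.
\end{definition}

The law of $x=\phi+h$ belongs to $\cM$, with $A=J^{-1}-I$ and $\ell=J^{-1}h$. Every measure in $\cM$ is strongly log-concave, but none of our constants will depend on $A$.

\begin{lemma}[Concentration from midpoint convexity]\label{lem:midpoint}
Let $\pi\in\cM$, and set
\[
\sd(x,y):=\frac14(x-y)^\top A(x-y)+\frac1{48}\sum_i(x_i-y_i)^2\max\{T(x_i)^2,T(y_i)^2\}.
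\]
\begin{enumerate}
\item If $F$ is Lipschitz and $F(x)-F(y)\le L+\sd(x,y)$ for all $x,y$, then $\Psi_\pi(F)\le L$.
\item If $f_i:\R\to\R$ are Lipschitz with $|f_i'|\le|T|$ a.e., then $\Psi_\pi(\sum_ic_if_i(x_i))\le12|c|^2$ for all $c\in\R^n$.
\item For all $\theta\in\R^n$, we have $\Psi_\pi(\theta\cdot x)\le K\sum_i(|\theta_i|^{4/3}+\theta_i^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $s,s'\in\R$,
\begin{equation}\label{eq:midpoint}
W(s)+W(s')-2W\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{48}\max\{T(s)^2,T(s')^2\}\ge\frac{\omega(s-s')}K .
\end{equation}
Since $W$ is even, we may assume that $z:=(s+s')/2\ge0$ and $d:=|s-s'|/2>0$. The maximum then equals $T(z+d)^2\ge T(d)^2$, which gives the second inequality. The left side equals $\int_{-d}^d(d-|v|)T(z+v)^2dv$. For $0\le v\le d$, concavity of $T$ on $[0,\infty)$ gives $T(z+v)\ge(v/d)T(z+d)$. The integral is therefore at least $d^2T(z+d)^2/12$, which is the first inequality.

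It follows that $V(x)+V(y)-2V(\frac{x+y}2)\ge\sd(x,y)$. Under the hypothesis of (1),
\[
\big(e^{F(x)-V(x)}\,e^{-F(y)-V(y)}\big)^{1/2}\le e^{L/2}e^{-V((x+y)/2)} .
\]
The Pr\'ekopa--Leindler inequality gives $\pi(e^F)\pi(e^{-F})\le e^L$. Since $\pi(e^{-F})\ge e^{-\pi(F)}$, this proves (1).

For (2), put $v_i:=|x_i-y_i|\max\{|T(x_i)|,|T(y_i)|\}$. Then $c_i(f_i(x_i)-f_i(y_i))\le|c_i|v_i\le12c_i^2+v_i^2/48$, and (1) applies. For (3), use (1), the second inequality in \eqref{eq:midpoint}, and the bound $\sup_s\{\theta_is-\omega(s)/K\}=O(|\theta_i|^{4/3}+\theta_i^2)$.
\end{proof}

The coordinates of a log-concave vector are log-concave, so the next lemma applies to each of them.

\begin{lemma}[The curvature is rarely far from its mean]\label{lem:oned}
There is an absolute constant $K_0$ such that, for every real random variable $Z$ with a log-concave density and every $t>0$,
\[
\E\frac1{t+T(Z)^2}\le\frac{K_0}{\sqrt{ta}}\qquad\text{and}\qquad\E\,T(Z)^4\le K_0a^2,\qquad\text{where }a:=\E\,T(Z)^2 .
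\]
\end{lemma}

\begin{proof}
Let $b:=\E Z^2$. We use two standard facts about log-concave variables: $\mathbb P(|Z|\le r)\le Kr/\sqrt b$ for all $r>0$ (the degree-one case of \cite{CW}), and $\E Z^4\le Kb^2$ (Borell's lemma \cite{Bor}).

We have $a\le\min\{1,b\}$, and $|T(Z)|\le r\le\frac12$ implies $|Z|\le2r$. Hence $\mathbb P(|T(Z)|\le r)\le Kr/\sqrt a$ for all $r>0$, and
\[
\E\frac1{t+T(Z)^2}=\int_0^\infty\frac{2r\,\mathbb P(|T(Z)|\le r)}{(t+r^2)^2}\,dr\le\frac K{\sqrt a}\int_0^\infty\frac{r^2\,dr}{(t+r^2)^2}\le\frac K{\sqrt{ta}} .
\]
The first fact also gives $|Z|\ge\sqrt b/K$ with probability at least $\frac12$, so $a\ge\min\{1,b\}/K$. Therefore $\E\,T(Z)^4\le\min\{1,Kb^2\}\le Ka^2$.
\end{proof}

\section{Concentration from mean curvature via stochastic localization}\label{sec:mass}

In this section we show that linear functions concentrate as if the curvature at site $i$ were everywhere of order $a_i$. We use the Brascamp--Lieb inequality \cite{BL}: if $\pi=e^{-V}dx$ and $\nabla^2V\succ0$, then $\Var_\pi f\le\pi(\nabla f^\top(\nabla^2V)^{-1}\nabla f)$. It cannot be applied with the curvature $T(x_i)^2$ alone, because $T(x_i)^{-2}$ is not integrable. We first add curvature at each site, slowly enough that a constant fraction of the variance remains.

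\subsection{The covariance bound}

\begin{theorem}[Mean curvature controls the covariance]\label{thm:cov}
For every $\pi\in\cM$, we have $\Cov_\pi(x)\preceq K\diag(1/a_1,\dots,1/a_n)$.
\end{theorem}

\begin{proof}
\ppart{The process}
Choose $t_0>0$ with $A\succeq t_0I$. Let $B$ be a standard Brownian motion in $\R^n$, with expectation $\EB$. For $u\in[0,1]$, let $\pi_u\in\cM$ be the measure with matrix $A-t_0I+\diag(t_i(u))$ and linear coefficient $\ell(u)$. Here $t_i(0)=t_0$, $\ell(0)=\ell$, and
\[
dt_i=r_i\,du,\qquad d\ell_i=\sqrt{r_i}\,dB_i+r_i\,\pi_u(x_i)\,du,\qquad r_i:=\frac{\sqrt{t_i(u)\,a_i(u)}}{K_0},
\]
where $a_i(u):=\pi_u(T(x_i)^2)$. Thus $\pi_0=\pi$, and
\begin{equation}\label{eq:clock}
\sqrt{t_i(u)}=\sqrt{t_0}+\frac1{2K_0}\int_0^u\sqrt{a_i(v)}\,dv .
\end{equation}
The coefficients are smooth functions of $(\ell,t)\in\R^n\times(0,\infty)^n$. By \eqref{eq:clock}, $t$ stays in a compact subset of $[t_0,\infty)^n$, so the $r_i$ are bounded. On that set the barycenter is $t_0^{-1}$-Lipschitz in $\ell$, since the covariance is at most $t_0^{-1}I$. Hence the system has a unique solution on $[0,1]$.

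For $f$ of polynomial growth, It\^o's formula gives the usual localization identity
\[
d\pi_u(f)=\sum_i\sqrt{r_i}\,\Cov_{\pi_u}(f,x_i)\,dB_i .
\]

\ppart{Quadratic variations}
The potential of $\pi_u$ has Hessian at least $\diag(t_i(u)+T(x_i)^2)$, so
\begin{equation}\label{eq:BL}
\Var_{\pi_u}f\le\sum_i\pi_u\Big(\frac{(\partial_if)^2}{t_i(u)+T(x_i)^2}\Big).
\end{equation}
Applying this to linear functions and using Lemma~\ref{lem:oned}, we get $\Cov_{\pi_u}(x)\preceq\diag(1/r_i)$. For general $f$, put $v_i:=\Cov_{\pi_u}(f,x_i)$. Then
\[
\sum_ir_iv_i^2=\Cov_{\pi_u}\Big(f,\sum_ir_iv_ix_i\Big)\le\Big(\Var_{\pi_u}f\cdot\sum_ir_iv_i^2\Big)^{1/2}.
\]
So the quadratic variation of $\pi_u(f)$ satisfies
\begin{equation}\label{eq:qv}
d[\pi_\cdot(f)]_u\le\Var_{\pi_u}(f)\,du .
\end{equation}

\ppart{A constant fraction of the variance remains}
Fix $f(x)=\theta\cdot x$. The process $\pi_u(f^2)$ is a nonnegative local martingale, so its mean is at most $\pi(f^2)$. By \eqref{eq:BL}, $\Var_{\pi_u}f\le|\theta|^2/t_0$ and $\Var_{\pi_u}(f^2)\le4|\theta|^2\pi_u(f^2)/t_0$. Thus \eqref{eq:qv} shows that $\pi_u(f)$ and $\pi_u(f^2)$ are square-integrable martingales. Consequently
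\[
\EB\Var_{\pi_u}f=\Var_\pi f-\EB[\pi_\cdot(f)]_u,
\]
and \eqref{eq:qv} gives $\frac d{du}\EB\Var_{\pi_u}f\ge-\EB\Var_{\pi_u}f$. Integrating this and using \eqref{eq:BL} at $u=1$,
\begin{equation}\label{eq:survive}
\Var_\pi f\le e\,\EB\Var_{\pi_1}f\le e\sum_i\theta_i^2\,\EB\frac1{t_i(1)} .
\end{equation}

\ppart{Each clock reaches the order of $a_i$}
The process $a_i(u)$ is a positive local martingale. By \eqref{eq:qv} and Lemma~\ref{lem:oned}, $d[a_i]_u\le K_0a_i(u)^2du$. The drift of $1/a_i(u)$ is $a_i(u)^{-3}d[a_i]_u$, so $e^{-K_0u}/a_i(u)$ is a nonnegative supermartingale. Hence $\EB[1/a_i(u)]\le e^{K_0}/a_i$. By \eqref{eq:clock} and Jensen's inequality,
\[
\EB\frac1{t_i(1)}\le4K_0^2\int_0^1\EB\frac1{a_i(u)}\,du\le\frac{4K_0^2e^{K_0}}{a_i}.
\]
Substituting into \eqref{eq:survive} finishes the proof.
\end{proof}

\subsection{Sub-Gaussian tails for linear functions}
Theorem~\ref{thm:cov} applies to every exponential tilt of $\pi$, but a tilt may lower the mean curvatures. The next proof uses the fact that doing so costs entropy.

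\begin{proposition}[Mean curvature controls the Laplace transform]\label{prop:linear}
For $\pi\in\cM$ and $\theta\in\R^n$, we have $\Psi_\pi(\theta\cdot x)\le K\sum_i\theta_i^2/a_i$.
\end{proposition}

\begin{proof}
Let $\Lambda(\theta):=\Psi_\pi(\theta\cdot x)$, and let $\Lambda^*$ be its Legendre transform. By duality it suffices to prove that $\sum_ia_i\delta_i^2\le K\Lambda^*(\delta)$ for all $\delta\in\R^n$.

Since $\Lambda$ is finite and $\pi$ has full support, $\nabla\Lambda$ is a diffeomorphism of $\R^n$. For $u\in[0,1]$, let $\nu_u\in\cM$ be the exponential tilt of $\pi$ with barycenter $\pi(x)+u\delta$, and let $b_i(u)$ be its mean curvatures. The function
\[
k(u):=\Lambda^*(u\delta)=\KL(\nu_u\|\pi)
\]
is convex with $k(0)=k'(0)=0$, so it is nondecreasing. Theorem~\ref{thm:cov}, applied to $\nu_u$, gives
\begin{equation}\label{eq:k1}
\sum_ib_i(u)\delta_i^2\le K\,\delta^\top\Cov_{\nu_u}(x)^{-1}\delta=Kk''(u).
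\end{equation}
Lemma~\ref{lem:midpoint}(2) with $f_i=T^2/2$, together with \eqref{eq:dual}, gives
\begin{equation}\label{eq:k2}
\sum_i(a_i-b_i(u))^2\le Kk(u)\le Kk(1).
\end{equation}
Next take $\theta_i:=\kappa\,\omega(\delta_i)/\delta_i$ with $0<\kappa\le1$, and $\theta_i:=0$ if $\delta_i=0$. Then $|\theta_i|^{4/3}+\theta_i^2\le2\kappa^{4/3}\omega(\delta_i)$. By \eqref{eq:entropy} and Lemma~\ref{lem:midpoint}(3), $(\kappa-K\kappa^{4/3})\sum_i\omega(\delta_i)\le k(1)$. Choosing $\kappa$ to be a small absolute constant,
\begin{equation}\label{eq:k3}
\sum_i\omega(\delta_i)\le Kk(1).
\end{equation}
By \eqref{eq:swap}, the estimates \eqref{eq:k1}--\eqref{eq:k3} add up to $\sum_ia_i\delta_i^2\le Kk''(u)+Kk(1)$. Integrate against $(1-u)\,du$, and use $\int_0^1(1-u)k''(u)\,du=k(1)=\Lambda^*(\delta)$.
\end{proof}

\begin{corollary}[Additive functions of one replica]\label{cor:one}
Let $\pi\in\cM$, and let $f_i\in C^2(\R)$ satisfy $|f_i'|,|f_i''|\le1$. Then for all $c\in\R^n$,
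\[
\Psi_\pi\Big(\sum_ic_if_i(x_i)\Big)\le K\sum_ic_i^2\Big(1+\frac{f_i'(0)^2}{a_i}\Big).
\]
\end{corollary}

\begin{proof}
Write $f_i(s)=f_i'(0)s+g_i(s)$. Then $|g_i'(s)|\le\min\{|s|,2\}\le3|T(s)|$. Apply Proposition~\ref{prop:linear} to the linear part and Lemma~\ref{lem:midpoint}(2) to the rest.
\end{proof}

\section{Quenched bound for two replicas}\label{sec:quenched}

In this section the factors $1/a_i$ cancel. We treat a class of observables larger than the overlap, since the whole class is needed in \S\ref{sec:disorder}.

\begin{definition}[Flat observables]
A function $F\in C^2(\R^2)$ is \emph{$a$-flat} if $F$ and its partial derivatives of orders one and two are bounded by $1$ in absolute value, and $|\partial_1F(0,0)|,|\partial_2F(0,0)|\le\sqrt a$.
\end{definition}

The function $T(s)T(s')$ is $a$-flat for every $a\ge0$.

\begin{theorem}[Flat observables are jointly sub-Gaussian]\label{thm:flat}
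Let $\pi\in\cM$, and let $F_i$ be $a_i$-flat for each $i$. Then for all $c\in\R^n$,
\[
\Psi_{\pi\otimes\pi}\Big(\sum_ic_iF_i(x_i,y_i)\Big)\le K|c|^2 .
\]
\end{theorem}

\begin{proof}
Splitting the sum according to whether $|c_i|\le a_i$, we need only consider two cases.

\ppart{Case 1: $|c_i|\le a_i$ for all $i$}
Flatness gives
\[
|\partial_1F_i(0,s)|,\ |\partial_2F_i(s,0)|\le\sqrt{a_i}+\min\{|s|,2\}\le\sqrt{a_i}+3|T(s)| .
\]
Fix $y$ and apply Corollary~\ref{cor:one} in the variable $x$. With $\bar F_i(s):=\int F_i(x_i,s)\,\pi(dx)$, we obtain
\[
\ln\int e^{\sum_ic_iF_i(x_i,y_i)}\pi(dx)\le\sum_ic_i\bar F_i(y_i)+K_1\sum_ic_i^2\Big(1+\frac{T(y_i)^2}{a_i}\Big)=K_1|c|^2+\sum_ic_ig_i(y_i),
\]
where $g_i:=\bar F_i+K_1(c_i/a_i)T^2$. Since $|c_i|\le a_i$, we have $|g_i'|,|g_i''|\le K$. Moreover,
\[
|g_i'(0)|\le\sqrt{a_i}+3\pi(|T(x_i)|)\le4\sqrt{a_i},\qquad\pi(g_i(y_i))=(\pi\otimes\pi)(F_i)+K_1c_i .
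\]
A second application of Corollary~\ref{cor:one}, to the functions $g_i/K$ in the variable $y$, proves the claim.

\ppart{Case 2: for each $i$, either $c_i=0$ or $|c_i|>a_i$}
We have
\[
|F_i(s,s')-F_i(0,0)|\le K\big(a_i+T(s)^2+T(s')^2\big).
\]
This follows from Taylor's theorem if $|s|,|s'|\le1$, and from $|F_i|\le1$ otherwise. Averaging shows that the same bound holds with $F_i(0,0)$ replaced by the mean of $F_i(x_i,y_i)$. By Lemma~\ref{lem:midpoint}(2), the quantity to be estimated is at most
\[
K\sum_i|c_i|a_i+2\ln\pi\Big(e^{K\sum_i|c_i|T(x_i)^2}\Big)\le K\sum_i|c_i|a_i+K|c|^2\le K|c|^2 .\qedhere
\]
\end{proof}

\section{Annealed bound for spectral width at most one}\label{sec:disorder}

In this section we average over the field. Fix $0\prec J\prec I$ and $c\in\R^n$. For $h\in\R^n$, let $\sP_h:=P_h\otimes P_h$ be the law of two independent samples $(\phi,\psi)$ from \eqref{eq:P}, and define
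\[
S_h:=\sum_ic_iT(\phi_i+h_i)T(\psi_i+h_i),\qquad G(h):=\ln\sP_h(e^{S_h}),\qquad\sN_h:=e^{S_h-G(h)}\sP_h .
\]
Thus $\sN_h$ is the law of two coupled replicas, and $G(h)$ is the free energy gained by the coupling. Jensen's inequality and Theorem~\ref{thm:flat} give
\begin{equation}\label{eq:G}
0\le G(h)-\sP_h(S_h)\le K|c|^2,\qquad\text{where}\quad\sP_h(S_h)=\sum_ic_i\an{\sigma_i\tau_i}.
\end{equation}
It remains to show that $G$ concentrates as a function of $h$.

\subsection{The effect of the coupling on one site}
Put $a_i(h):=P_h(T(\phi_i+h_i)^2)$ and $z_i(h):=P_h(\phi_i)$, and let
\[
U_i:=|\phi_i-z_i(h)-T(\phi_i+h_i)|+|\psi_i-z_i(h)-T(\psi_i+h_i)| .
\]
We measure the effect of the coupling at site $i$ by
\[
\Gamma_i(h):=|c_i|+\big|(\sN_h-\sP_h)(U_i)\big|+\sup_{F\ a_i(h)\text{-flat}}\big|(\sN_h-\sP_h)\big(F(\phi_i+h_i,\psi_i+h_i)\big)\big| .
\]

\begin{lemma}[The one-site effects are square-summable]\label{lem:gamma}
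For every $h\in\R^n$, we have $\sum_i\Gamma_i(h)^2\le K|c|^2$.
\end{lemma}

\begin{proof}
By Jensen's inequality, \eqref{eq:G} and Theorem~\ref{thm:flat},
\[
\KL(\sN_h\|\sP_h)=\sN_h(S_h-G(h))\le\ln\sP_h(e^{2S_h})-2G(h)\le\Psi_{\sP_h}(2S_h)\le K|c|^2 .
\]
The suprema are now controlled by \eqref{eq:dual} and Theorem~\ref{thm:flat}, in which the $F_i$ may be chosen separately at each site. The function $s\mapsto|s-T(s)-h_i-z_i(h)|$ has derivative bounded by $T^2\le|T|$. So the terms involving $U_i$ are controlled by \eqref{eq:dual} and Lemma~\ref{lem:midpoint}(2).
\end{proof}

\subsection{Resampling one field}
The likelihood ratio for a change of $h_i$ need not be flat. After a cutoff, however, it is flat at whichever of the two fields has the larger mean curvature, and this is enough.

\begin{lemma}[One-site comparison of free energies]\label{lem:edge}
There are absolute constants $K,K_2$ such that, whenever $h,h'\in\R^n$ differ only in coordinate $i$,
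\begin{align}
G(h)-G(h')&\le K_2+2\Gamma_i(h),\label{eq:large}\\
\min\{|G(h)-G(h')|,1\}&\le K\big(\Gamma_i(h)+\Gamma_i(h')\big).\label{eq:small}
\end{align}
\end{lemma}

\begin{proof}
\ppart{The likelihood ratio}
Write $z:=z_i(h)$. By \eqref{eq:P}, $dP_{h'}/dP_h=r(\phi_i)$, where $r(s)$ is a constant multiple of $\cosh(s+h_i')/\cosh(s+h_i)$. Hence
\begin{equation}\label{eq:r}
(\ln r)'(s)=T(s+h_i')-T(s+h_i),\qquad|(\ln r)'|\le2,\qquad|(\ln r)''|\le1 .
\end{equation}
Lemma~\ref{lem:midpoint}(3) gives $P_h(e^{4|\phi_i-z|})\le K$. We also have $P_h(r(\phi_i))=1$ and $e^{-2|s-z|}\le r(s)/r(z)\le e^{2|s-z|}$. It follows that $K^{-1}\le r(z)\le K$, and so
\begin{equation}\label{eq:rbound}
|\ln r(s)|\le K+2|s-z| .
\end{equation}
In particular $P_{h'}(e^{2|\phi_i-z|})\le K$. Thus there is an absolute constant $M$ such that the event $\Omega:=\{|\phi_i-z|\le M\}$ has probability at least $\frac12$ under both $P_h$ and $P_{h'}$.

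Let $\rho:=r(\phi_i)r(\psi_i)$, $\eta:=S_{h'}-S_h$ and $\Delta:=G(h')-G(h)$. Then
\begin{equation}\label{eq:bennett}
\sN_{h'}=e^{\eta-\Delta}\rho\,\sN_h,\qquad|\eta|\le2|c_i| .
\end{equation}

\ppart{Proof of \eqref{eq:large}}
By \eqref{eq:bennett} and Jensen's inequality, $\Delta=\ln\sN_h(e^\eta\rho)\ge-2|c_i|+\sN_h(\ln\rho)$. By \eqref{eq:rbound}, $\ln\rho\ge-K-2U_i$. Since $\sP_h(U_i)\le K$, we get $-\Delta\le K+2|c_i|+2|(\sN_h-\sP_h)(U_i)|$, as required.

\ppart{Two flat observables}
The claim \eqref{eq:small} is symmetric in $h$ and $h'$, so we may assume that $a':=a_i(h')\le a:=a_i(h)$. Let $\chi:\R\to[0,1]$ be a translate of a fixed smooth function, equal to $1$ on $[z-M-1,z+M+1]$ and to $0$ outside $[z-M-2,z+M+2]$. On the latter interval $r$, $1/r$, $|r'|$ and $|r''|$ are at most $K$, by \eqref{eq:r} and \eqref{eq:rbound}. So $\chi$, $\chi r$ and their first two derivatives are bounded by $K$. We claim that
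\begin{equation}\label{eq:flatness}
|\chi'(-h_i')|\le K\sqrt{a'},\qquad|(\chi r)'(-h_i)|\le K\sqrt a .
\end{equation}

If $\chi'(-h_i')\ne0$, then $|z+h_i'|\ge M+1$. Then $|\phi_i+h_i'|\ge1$ on $\Omega$, so $a'\ge T(1)^2/2$. This proves the first bound, and the same argument gives $|\chi'(-h_i)|\le K\sqrt a$.

By \eqref{eq:r}, $r'(-h_i)=r(-h_i)T(h_i'-h_i)$. Since $T$ is odd, increasing, and subadditive on $[0,\infty)$,
\[
|T(h_i'-h_i)|\le|T(\phi_i+h_i)|+|T(\phi_i+h_i')| .
\]
Integrate this over $\Omega$ with respect to $P_h$. On $\Omega$ we have $dP_h\le K\,dP_{h'}$, so
\[
\tfrac12|T(h_i'-h_i)|\le\sqrt a+K\sqrt{a'}\le K\sqrt a .
\]
This proves \eqref{eq:flatness}. Put $X:=\chi(\phi_i)\chi(\psi_i)$. We have shown that $X/K$ is an $a'$-flat function of $(\phi_i+h_i',\psi_i+h_i')$, and that $\rho X/K$ is an $a$-flat function of $(\phi_i+h_i,\psi_i+h_i)$.

\ppart{Proof of \eqref{eq:small}}
Let $p:=\sP_{h'}(X)=\sP_h(\rho X)$, and note that $p\ge\frac14$. By the definition of $\Gamma_i$,
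\[
|\sN_{h'}(X)-p|\le K\Gamma_i(h'),\qquad|\sN_h(\rho X)-p|\le K\Gamma_i(h).
\]
If either right-hand side exceeds $\frac18$, then \eqref{eq:small} holds trivially. Otherwise $\sN_{h'}(X)$ and $\sN_h(\rho X)$ are both at least $\frac18$. Integrating $X$ against \eqref{eq:bennett} then gives
\[
|\Delta|\le2|c_i|+\big|\ln\sN_h(\rho X)-\ln\sN_{h'}(X)\big|\le K\big(\Gamma_i(h)+\Gamma_i(h')\big).\qedhere
\]
\end{proof}

\subsection{Averaging over the field}

\begin{theorem}[Annealed bound for $0\preceq J\preceq I$]\label{thm:annealed}
If $0\preceq J\preceq I$ and the $h_i$ are independent, then for all $c\in\R^n$,
\[
\ln\E\an{e^{\sum_ic_i\sigma_i\tau_i}}\le\sum_ic_i\E\an{\sigma_i\tau_i}+K|c|^2 .
\]
\end{theorem}

\begin{proof}
The Gibbs averages in the statement are bounded continuous functions of $(J,h)$. By approximation we may assume that $0\prec J\prec I$ and that each $h_i$ takes finitely many values.

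Let $h^{(i)}$ be $h$ with its $i$-th coordinate resampled independently, and write $G=G(h)$ and $G_i=G(h^{(i)})$. Let $0<s\le1$, and recall that $\Ent Y:=\E[Y\ln Y]-\E Y\ln\E Y$. Entropy is subadditive over independent coordinates \cite{BLM}, and $\Ent(e^Y)\le\Cov(Y,e^Y)$ by Jensen's inequality. Since $(h,h^{(i)})$ is an exchangeable pair,
\[
\Ent(e^{sG})\le\frac s2\sum_i\E\big[(G-G_i)(e^{sG}-e^{sG_i})\big]\le s^2\sum_i\E\big[(G-G_i)_+^2e^{sG}\big].
\]
If $G-G_i\ge2K_2$, then \eqref{eq:large} gives $G-G_i\le4\Gamma_i(h)$. If $0<G-G_i<2K_2$, then \eqref{eq:small} gives $G-G_i\le K(\Gamma_i(h)+\Gamma_i(h^{(i)}))$, and moreover $e^{sG}\le Ke^{sG_i}$. In all cases,
\[
(G-G_i)_+^2e^{sG}\le K\Gamma_i(h)^2e^{sG}+K\Gamma_i(h^{(i)})^2e^{sG_i}.
\]
The two terms on the right have the same expectation. Lemma~\ref{lem:gamma} therefore yields
\[
\frac d{ds}\Big(\frac1s\ln\E e^{sG}\Big)=\frac{\Ent(e^{sG})}{s^2\,\E e^{sG}}\le K|c|^2,
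\]
and integrating over $(0,1]$ gives $\ln\E e^G\le\E G+K|c|^2$.

Finally, given $(\phi,\psi)$, the products $\sigma_i\tau_i$ are independent signs with means $T(\phi_i+h_i)T(\psi_i+h_i)$. Hoeffding's lemma gives $\langle e^{\sum_ic_i\sigma_i\tau_i}\rangle\le e^{G(h)+|c|^2/2}$. Take expectations and use \eqref{eq:G}.
\end{proof}

\section{Extending overlap concentration beyond the threshold}\label{sec:window}

In this section we prove the results stated in the introduction. The remaining ingredient is concentration of the energy.

\subsection{Fluctuations of the energy}
We use Talagrand's convex concentration inequality \cite{Tal95} in the following form. If $\nu$ is a product measure on $[-1,1]^n$, and $F$ is convex and $L$-Lipschitz there, then $\Psi_\nu(sF)\le Ks^2L^2$ for all $s\in\R$.

\begin{proposition}[The energy is sub-Gaussian at the threshold]\label{prop:energy}
If $0\preceq J\preceq I$ and $h\in\R^n$, then $\Psi_{\mu_{J,h}}(s\,\sigma^\top J\sigma)\le Kns^2$ for all $s\in\R$.
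\end{proposition}

\begin{proof}
By continuity assume $0\prec J\prec I$, and let $\pi\in\cM$ be the law of $x=\phi+h$. Put $D:=I-J$, so that $0\prec D\prec I$ and $D\preceq J^{-1}-I=A$. Since $\sigma^\top J\sigma=n-\sigma^\top D\sigma$, it suffices to treat $\sigma^\top D\sigma$. This function is convex and $2\sqrt n$-Lipschitz on $[-1,1]^n$. Applying Talagrand's inequality conditionally on $x$, we may replace it, at a cost of $Kns^2$, by its conditional mean
\[
F(x)+\sum_iD_{ii}\big(1-T(x_i)^2\big),\qquad F(x):=|D^{1/2}T(x)|^2,
\]
where $T$ acts coordinatewise. The sum is handled by Lemma~\ref{lem:midpoint}(2).

For $F$, recall that $T(x)=x-W'(x)$ and $0\le W''\le|T|$. Hence
\[
|F(x)-F(y)|\le2\sqrt n\,\big(|D^{1/2}(x-y)|+|W'(x)-W'(y)|\big)\le K\sqrt{n\,\sd(x,y)} .
\]
So $sF(x)-sF(y)\le Kns^2+\sd(x,y)$, and Lemma~\ref{lem:midpoint}(1) gives $\Psi_\pi(sF)\le Kns^2$.
\end{proof}

\subsection{Proof of the main theorem}

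\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a multiple of $I$ to $J$ does not change the Gibbs measure, so assume $\lambda_{\min}(J)=0$. Then $J_0:=J/(1+\eps)$ satisfies $0\preceq J_0\preceq I$. Write $\an\cdot_0$ for its Gibbs average, and put
\[
Y:=\sum_ic_i\big(\sigma_i\tau_i-\E\an{\sigma_i\tau_i}_0\big),\qquad Z:=\frac\eps2\Big(\sigma^\top J_0\sigma+\tau^\top J_0\tau-2\an{\sigma^\top J_0\sigma}_0\Big).
\]
We have $\langle e^Z\rangle_0\ge1$ by Jensen's inequality. Cauchy--Schwarz and Proposition~\ref{prop:energy} give, for every $h$,
\[
\an{e^{\pm Y}}=\frac{\an{e^{\pm Y+Z}}_0}{\an{e^Z}_0}\le\an{e^{\pm2Y}}_0^{1/2}e^{Kn\eps^2}.
\]
By Theorem~\ref{thm:annealed}, $\ln\E\langle e^{\pm Y}\rangle\le K(|c|^2+n\eps^2)$. The left side of \eqref{eq:main} equals $\ln\E\langle e^Y\rangle-\E\an Y$, which is at most $\ln\E\langle e^Y\rangle+\ln\E\langle e^{-Y}\rangle$. This proves \eqref{eq:main}.

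Let $X:=\sqrt n(R_{\sigma,\tau}-\E\an{R_{\sigma,\tau}})$. Taking $c=s\mathbf 1/\sqrt n$ in \eqref{eq:main} gives $\E\langle e^{sX}\rangle\le e^{Ks^2+Kn\eps^2}$. Keep this value of $K$ and average over $s\sim\mathcal N(0,1/(4K))$ to get
\[
\E\an{e^{X^2/(8K)}}\le\sqrt2\,e^{Kn\eps^2}.
\]
Raise both sides to the power $\kappa/(1+n\eps^2)$, where $\kappa$ is a small absolute constant. Jensen's inequality then gives \eqref{eq:square}.
\end{proof}

\subsection{Sharpness and the Curie--Weiss center}
For $J=\beta^2\mathbf 1\mathbf 1^\top/n$ the auxiliary field is one-dimensional. The spins are conditionally independent with means $T(\xi+h_i)$, where $\xi$ has density proportional to $e^{-nf}$ and
\[
f(\xi):=\frac{\xi^2}{2\beta^2}-\frac1n\sum_i\ln\cosh(\xi+h_i).
\]
Given $\sigma$, the variable $\xi$ has law $\mathcal N(\beta^2\sum_i\sigma_i/n,\ \beta^2/n)$. We extend the notation $\an\cdot$ to $\xi$.

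\begin{proof}[Proof of Corollary~\ref{cor:variance}]
The upper bound in (1) follows from \eqref{eq:square}. So does (2), because for a deterministic field
\[
n^2\Var(R_{\sigma,\tau})=\sum_{i,j}(\Sigma_{ij}+m_im_j)^2-|m|^4=\sum_{i,j}\Sigma_{ij}^2+2m^\top\Sigma m .
\]
For the lower bound in (1), take the Curie--Weiss model with $\beta^2=1+\eps$ and $h=0$. Then $\an{R_{\sigma,\tau}}=0$ and
\[
\an{R_{\sigma,\tau}^2}=\frac1{n^2}\sum_{i,j}\an{\sigma_i\sigma_j}^2\ge\max\Big\{\frac1n,\ \an{T(\xi)^2}^2\Big\}.
\]
For $0\le\xi\le\sqrt\eps$ we have $f'(\xi)\le-\eps\xi/2+\xi^3/3\le0$. The density of $\xi$ is thus even and nondecreasing on $[0,\sqrt\eps]$. It follows that $|\xi|\ge\sqrt\eps/2$ with probability at least $\frac12$, and so $\langle T(\xi)^2\rangle\ge\eps/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cwrf}]
The function $m\mapsto m-\E\,T(\beta^2m+h_1)$ changes sign on $[-1,1]$. Its derivative is nonnegative and vanishes at no more than one point. So $m^*$ exists and is unique. By \eqref{eq:square} with $\eps=0$ and Jensen's inequality, it suffices to prove
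\begin{equation}\label{eq:center}
\big|\E\an{R_{\sigma,\tau}}-q^*\big|\le K/\sqrt n .
\end{equation}

Put $\xi^*:=\beta^2m^*$, $\delta:=\xi-\xi^*$ and $q_n:=\frac1n\sum_iT(\xi^*+h_i)^2$. Since $f'(\xi^*)=m^*-\frac1n\sum_iT(\xi^*+h_i)$, independence gives
\[
\E f'(\xi^*)^2\le\frac{q^*}n,\qquad\E(q_n-q^*)^2\le\frac1n .
\]
Up to an affine function, $f$ equals $\frac12(\beta^{-2}-1)\xi^2+\frac1n\sum_iW(\xi+h_i)$. By convexity and \eqref{eq:midpoint},
\[
\delta\big(f'(\xi)-f'(\xi^*)\big)\ge f(\xi)+f(\xi^*)-2f\Big(\frac{\xi+\xi^*}2\Big)\ge\frac{q_n\delta^2+\omega(\delta)}K .
\]
Let $\Theta:=\E\langle q_n\delta^2+\omega(\delta)\rangle$, which is finite by the conditional law of $\xi$. By \eqref{eq:swap}, $q^*\E\langle\delta^2\rangle\le\Theta+1/n$. Integration by parts gives $\an{\delta f'(\xi)}=1/n$. Averaging the last display and using Cauchy--Schwarz,
\[
\frac\Theta K\le\frac1n+\Big(\frac{q^*\E\an{\delta^2}}n\Big)^{1/2}\le\frac1n+\Big(\frac{\Theta+1/n}n\Big)^{1/2}.
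\]
Hence $\Theta\le K/n$.

Finally, $\an{R_{\sigma,\tau}}=\frac1n\sum_i\an{T(\xi+h_i)}^2$ and $|T(\xi+h_i)-T(\xi^*+h_i)|\le\min\{|\delta|,2\}$. Since $\min\{\delta^2,4\}^2\le4\omega(\delta)$, we obtain
\[
\E\big|\an{R_{\sigma,\tau}}-q_n\big|\le\E\an{2\sqrt{q_n}\,|\delta|+\min\{\delta^2,4\}}\le4\sqrt\Theta .
\]
As $\E q_n=q^*$, this proves \eqref{eq:center}.
\end{proof}

\end{document}
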